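# An $\tilde O(N^{-3/2})$ prediction-correction framework for convex programs with linear constraints in the maximum norm

Claude

*Autonomous unpublished manuscript*

**Keywords:** Convex optimization; Prediction-correction framework; Oracle complexity; Semidefinite programming

**Abstract.** Prediction-correction methods for linearly constrained convex programs have the ergodic rate $O(1/N)$. We improve this order for every constraint matrix, provided that the violation is measured in the maximum norm and the multiplier in the $\ell_1$ norm. Given bounds on the rows of the matrix and on a saddle point, a deterministic framework attains the rate $N^{-3/2}$, up to logarithmic factors, for any closed proper convex objective. An iteration uses one proximal subproblem, two products with the matrix, two with its adjoint, and auxiliary convex programs built from earlier predictions. The primal norm may be the Euclidean, $\ell_1$ or trace norm; in the last two cases the proximal term is non-Euclidean. Strong convexity improves the rate to $N^{-3}$, again up to logarithms. In the Euclidean case and in large dimension, both exponents are optimal for deterministic methods. The framework also solves spectraplex-simplex games with $\tilde O(\epsilon^{-2/3})$ operator evaluations. All bounds count oracle calls rather than arithmetic operations.

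## 1. Introduction

We study the convex program

$$\min\{\theta(x)\mid Ax=b,\ x\in\mathcal X\},\qquad Ax=(\langle a_j,x\rangle)_{j=1}^m, \tag{1}$$

where $\mathcal X$ is closed and convex. We set $\theta=+\infty$ outside $\mathcal X$ and assume that the resulting function is closed, proper and convex. Problem (1) is the case $\psi(\lambda)=-\langle b,\lambda\rangle$ of

$$\min_x\max_\lambda\ \mathcal L(x,\lambda):=\theta(x)-\langle\lambda,Ax\rangle-\psi(\lambda), \tag{2}$$

where $\psi$ is closed, proper and convex. Restricting $\psi$ to $\lambda\ge0$ gives the constraints $Ax\ge b$.

The variable $x$ lies in one of three normed spaces:

- (E) $\mathbb R^n$ with the Euclidean norm;
- (V) $\mathbb R^n$ with the $\ell_1$ norm;
- (S) the symmetric $n\times n$ matrices with the trace norm.

We write $\|\cdot\|$ for this norm and $\|\cdot\|_*$ for its dual. A number $L>0$ with $\|a_j\|_*\le L$ for all $j$ is given, so that $\|Ax\|_\infty\le L\|x\|$. For given radii $R_x,R_\lambda>0$, accuracy is measured by

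$$\operatorname{Gap}(\bar x,\bar\lambda)=\sup\{\mathcal L(\bar x,\lambda)-\mathcal L(x,\bar\lambda)\mid \|x\|\le R_x,\ \|\lambda\|_1\le R_\lambda\}. \tag{3}$$

For (1), this quantity controls the objective error and the largest constraint violation (Section 4.1).

### 1.1. Related work

Building on the framework of He and Yuan [7], Bai and Rao [2] considered the iteration

$$\begin{cases}\tilde x^k=\arg\min_x\{\theta(x)-\langle\lambda^k,Ax\rangle+\frac\rho2\|x-x^k\|_2^2\},\\ \tilde\lambda^k=\lambda^k-\beta[A\tilde x^k-b+\alpha A(\tilde x^k-x^k)],\\ w^{k+1}=w^k-\eta M(w^k-\tilde w^k),\end{cases} \tag{4}$$

where $w=(x,\lambda)$. Suitable choices of $\alpha,\eta$ and $M$ give improved step size conditions for the Chambolle-Pock method [4] and the indefinite linearized augmented Lagrangian method [6]. Xu and He [22] use adaptive corrections to relax such conditions further.

The ergodic rate of (4) is $O(1/N)$. This order is optimal when both radii are Euclidean and only the spectral norm of $A$ is bounded [18]. For the measure (3), mirror-prox [12] and smoothing [15, 16] also give $O(1/N)$, up to logarithms. Strong convexity yields $O(1/N^2)$ [19].

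Better exponents are known for problems without a general nonsmooth term. Carmon et al. [3] obtained the exponent $2/3$ in the leading term of a randomized method for minimizing a maximum of convex functions. Karmarkar, O'Carroll and Sidford [8, 9] solve simplex-simplex and ball-simplex matrix games deterministically with $\tilde O(\epsilon^{-2/3})$ matrix-vector products. This matches the lower bounds of Kornowski and Shamir [10] up to logarithms.

The papers [8, 9] are the closest to ours, and they count products only. General composite terms are treated in [8] for two Euclidean balls under a Schatten norm bound. There a low-rank model of $A$ is moved into the subproblems, so these are no longer proximal steps of $\theta$.

### 1.2. Motivations and contributions

For $\alpha=-1$, the prediction matrix of (4) has a positive definite symmetric part for all $\rho,\beta>0$. By [2, Remark 3.1(ii)], arbitrarily long predictions can therefore be corrected. This suggests a question: *can long predictions, suitably corrected, improve the order of convergence instead of its constant?* We prove the following.

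- **A faster rate for every matrix.** In each of the cases (E), (V) and (S), at most $N$ iterations give
$$\operatorname{Gap}\le \varepsilon_N LR_xR_\lambda,\qquad \varepsilon_N=2^{14}H^{5/2}\ell^3N^{-3/2}. \tag{5}$$
Here $\ell=\lfloor\log_2N\rfloor+2$ and $H=4\log(4mn)$, with $n$ replaced by $1$ in case (E). No smoothness or spectral decay is assumed. In case (E), the $x$-subproblem is exactly the one in (4).
- **Applications.** Strong convexity gives the rate $\tilde O(N^{-3})$. The bound of [9] follows as a special case and extends to semidefinite problems.
- **Optimality.** In case (E) and in large dimension, no deterministic method improves the exponents $3/2$ and $3$, even if it knows $A$. No prescribed choice of parameters in (4) improves the order $1/N$.

Several ingredients come from earlier work. The predictor is of projection-contraction type [5, 21], and the output is formed from an accuracy certificate [13]. The correction is a regularized version of the method of inscribed ellipsoids [20]; a different combination of ellipsoid and first-order steps appears in [17]. We also use matrix multiplicative weights [1]. The weighted Frobenius bound of Lemma 2.1, and the idea of controlling the movement of the iterates on several time scales, have counterparts in [8, 9].

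The new ingredients are the adaptive proximal norm (8) and the correction potential (11), whose metric depends on the unknown center.

### 1.3. Notations

The spaces of $x$ and $\lambda$ are called *blocks*. We identify vectors carrying the $\ell_1$ norm with diagonal matrices. Thus the multiplier block, and the primal block in cases (V) and (S), are *matrix blocks*, with inner product $\operatorname{tr}(XY)$. The trace, Frobenius and spectral norms are written $\|\cdot\|_1$, $\|\cdot\|_2$ and $\|\cdot\|_\infty$. The symbol $\tilde O$ hides logarithmic factors.

For a positive semidefinite operator $U$, put $U[a]=\langle a,Ua\rangle$. An element $Y\succeq0$ of a matrix block defines an operator $U_Y$ on that block by

$$U_Y[a]=\operatorname{tr}(Ya^2)\le \operatorname{tr}(Y)\|a\|_\infty^2 .$$

For $\kappa\ge1$, a block diagonal operator $U=(U_x,U_\lambda)$ is *$\kappa$-bounded* if it is the identity on a Euclidean block and has the form $U_Y$, with $\operatorname{tr}Y\le\kappa$, on each matrix block.

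## 2. Variational inequality reformulation and preliminaries

After rescaling $x$, $\lambda$ and $\mathcal L$, we may assume $R_x=R_\lambda=L=1$. We do so in Sections 2 and 3. Let $\Omega$ be the product of the two unit balls, and define

$$\varphi(w)=\theta(x)+\psi(\lambda),\qquad Jw=(-A^*\lambda,\ Ax).$$

The operator $J$ is skew-symmetric. Hence $\operatorname{Gap}(\bar w)=\sup_{w\in\Omega}\mathcal G(\bar w,w)$, where

$$\mathcal G(\bar w,w)=\varphi(\bar w)-\varphi(w)+\langle \bar w,Jw\rangle=\varphi(\bar w)-\varphi(w)+\langle J\bar w,\bar w-w\rangle. \tag{6}$$

The first expression shows that $\mathcal G$ is convex in $\bar w$. The rows of $A$ enter the analysis only through the next lemma.

**Lemma 2.1.** *If $U$ is $\kappa$-bounded and $V$ is $\kappa'$-bounded, then $\|U^{1/2}JV^{1/2}\|_2^2\le2\kappa\kappa'$.*

*Proof.* The operators $U_\lambda$ and $V_\lambda$ are diagonal, so the left-hand side equals

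$$\sum_j(V_\lambda)_{jj}\,U_x[a_j]+\sum_j(U_\lambda)_{jj}\,V_x[a_j].$$

Now use $U_x[a_j]\le\kappa$ and $V_x[a_j]\le\kappa'$. ■

The following is a standard form of Klein's inequality.

**Lemma 2.2.** *If $Z,Y\succeq0$ and the range of $Z$ lies in that of $Y$, then*

$$S(Z,Y):=\operatorname{tr}\big(Z\log Z-Z\log Y-Z+Y\big)\ge\|Z^{1/2}-Y^{1/2}\|_2^2 .$$

*Proof.* For scalars, $\log t\le t-1$ with $t=\sqrt{y/z}$ gives $z\log(z/y)-z+y\ge(\sqrt z-\sqrt y)^2$. Let $(z_i,u_i)$ and $(y_j,v_j)$ be orthonormal eigensystems of $Z$ and $Y$. Multiply the inequality for $(z_i,y_j)$ by $\langle u_i,v_j\rangle^2$ and sum. ■

The next lemma is the Rademacher-Menshov dyadic argument, applied to matrix square roots.

**Lemma 2.3.** *Let $Z_0,\dots,Z_N\succeq0$ and $\operatorname{tr}Z_0=1$. Suppose that numbers $c_k$ satisfy $\|Z_l^{1/2}-Z_k^{1/2}\|_2^2\le c_l-c_k$ for all $k<l$. Then there is a matrix $Y$ such that $Y\succeq Z_k$ for all $k$ and*

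$$\operatorname{tr}Y\le\ell+\ell(\ell-1)(c_N-c_0).$$

*It inherits any block diagonal pattern shared by the $Z_k$.*

*Proof.* For a dyadic interval $I=[i2^j,(i+1)2^j]\subseteq[0,N]$ with $j\ge0$, let $X_I$ be the increment of $Z_k^{1/2}$ over $I$. Each interval $[0,k]$ splits into at most $\ell-1$ dyadic intervals. Thus $Z_k^{1/2}$ is the sum of $Z_0^{1/2}$ and at most $\ell-1$ distinct increments.

Symmetric matrices satisfy $(\sum_{i=1}^{\ell}X_i)^2\preceq\ell\sum_iX_i^2$. Therefore $Y=\ell(Z_0+\sum_IX_I^2)$ dominates every $Z_k$. There are $\ell-1$ interval lengths, and the intervals of one length contribute at most $c_N-c_0$ to $\sum_I\operatorname{tr}X_I^2$. ■

We now parametrize $\Omega$ by a compact convex set $\mathcal Z$, block by block.

- On a Euclidean block, let $z$ range over the unit ball. Put $w(z)=z$, $h(z)=\|z\|_2^2$ and $U(z)=I$.
- On a matrix block of order $\nu$, let $Z=\operatorname{diag}(Z_+,Z_-)$, where $Z_\pm\succeq0$ belong to the block and $\operatorname{tr}Z=1$. Put
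$$w(Z)=Z_+-Z_-,\qquad h(Z)=4\operatorname{tr}(Z\log Z)+4\log(2\nu),\qquad U(Z)=U_{Z_++Z_-}.$$

On the product $\mathcal Z$, the function $h$ is the sum over the two blocks and $U(z)$ is block diagonal. The maps $w(\cdot)$ and $U(\cdot)$ are affine, $w(\mathcal Z)=\Omega$, and $0\le h\le H$. The minimum of $h$ is zero.

**Lemma 2.4.** *For $z,z'\in\mathcal Z$, let $\bar z=(z+z')/2$ and $\delta(z,z')=\frac12h(z)+\frac12h(z')-h(\bar z)$. Then $\delta(z,z')\ge\|Z'^{1/2}-Z^{1/2}\|_2^2$ for each matrix block. Moreover, for every $a$,*

$$\langle a,w(z')-w(z)\rangle^2\le4\,\delta(z,z')\,U(\bar z)[a]. \tag{7}$$

*Proof.* A matrix block contributes $2S(Z,\bar Z)+2S(Z',\bar Z)$ to $\delta$. By Lemma 2.2 and the triangle inequality, this is at least $\|X\|_2^2$, where $X=Z'^{1/2}-Z^{1/2}$. A Euclidean block contributes $\|z'-z\|_2^2/4$. The first claim follows.

For $a$ in a matrix block, let $\hat a=\operatorname{diag}(a,-a)$. Since $Z'-Z=Z'^{1/2}X+XZ^{1/2}$,

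$$|\operatorname{tr}((Z'-Z)\hat a)|\le\|X\|_2\big(U(Z')[a]^{1/2}+U(Z)[a]^{1/2}\big)\le2\|X\|_2\,U(\bar Z)[a]^{1/2}.$$

This proves (7) on a matrix block, and it is immediate on a Euclidean block. The Cauchy-Schwarz inequality combines the two blocks. ■

## 3. A prediction-correction framework with ellipsoidal corrections

Fix a horizon $N\ge1$ and set

$$\varepsilon=\varepsilon_N,\qquad \rho=\frac{2\ell}{\sqrt{NH}},\qquad T=\frac N{10H}.$$

Iteration $k$ produces two vectors $\gamma_k$ and $g_k$. The $\gamma_i$ determine later proximal norms, and the $g_i$ determine later corrections.

On a matrix block of order $\nu$, using the components of the $\gamma_i$ in that block, define

$$W_k=\frac1\nu\exp\Big(\frac1N\sum_{i<k}\gamma_i^2\Big),\qquad |\gamma|_k^2=\operatorname{tr}(W_k\gamma^2)+\frac1N\|\gamma\|_\infty^2. \tag{8}$$

On a Euclidean block let $|\gamma|_k=\|\gamma\|_2$. Add the squares over the two blocks, and let $\|\cdot\|_{(k)}$ be the norm dual to $|\cdot|_k$. Since $|\cdot|_k^2$ is strongly convex, $\|\cdot\|_{(k)}^2$ is differentiable.

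For $z\in\mathcal Z$ and a positive definite matrix $C$ of order $k$, define

$$K_k(z)=I+\frac1T\big(\langle g_i,U(z)g_j\rangle\big)_{0\le i,j<k}. \tag{9}$$

We say that $(z,C)$ *satisfies cut $i$* if

$$\langle g_i,w^i-w(z)\rangle\ge\sqrt{C_{ii}} . \tag{10}$$

The correction potential is

$$F_k(z,C)=Th(z)+\operatorname{tr}\big(K_k(z)^{-1}C\big)-\log\det C-k. \tag{11}$$

Let $F_k^*$ be its infimum subject to the cuts $0,\dots,k-1$. For $k=0$ the matrix terms are absent, and $F_0^*=0$.

---

**EPC: ellipsoidal prediction-correction framework.** Let $z^0$ minimize $h$, and let $w^0=w(z^0)=0$. For $k=0,\dots,N-1$, perform the following steps.

**Prediction Step.** Choose

$$\tilde w^k\in\arg\min_w\Big\{\varphi(w)+\langle Jw^k,w\rangle+\frac\rho2\|w-w^k\|_{(k)}^2\Big\}. \tag{12}$$

Let $\tau_k=\|w^k-\tilde w^k\|_{(k)}$. If $\tau_k=0$, return $\tilde w^k$. Otherwise set

$$d_k=\frac{w^k-\tilde w^k}{\tau_k},\qquad \gamma_k=\nabla\big(\tfrac12\|\cdot\|_{(k)}^2\big)(d_k),\qquad g_k=\frac{\rho\gamma_k-Jd_k}{2\sqrt{\varepsilon\rho}} . \tag{13}$$

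**Stopping Test.** If a probability vector $(\xi_0,\dots,\xi_k)$ satisfies

$$\max_{w\in\Omega}\sum_{i\le k}\xi_i\langle g_i,w^i-w\rangle\le1, \tag{14}$$

return the average of the $\tilde w^i$ with weights proportional to $\xi_i/\tau_i$.

**Correction Step.** Find $(z^{k+1},C^{k+1})$ that satisfies the cuts $0,\dots,k$ and has $F_{k+1}(z^{k+1},C^{k+1})\le F_{k+1}^*+\frac1{60}$. Set $w^{k+1}=w(z^{k+1})$.

---

**Lemma 3.1.** *Any point returned by EPC has gap at most $\varepsilon$. If the test fails at iteration $k$, then the correction is well defined and $F^*_{k+1}\le TH$.*

*Proof.* If $\tau_k=0$, then $-J\tilde w^k\in\partial\varphi(\tilde w^k)$, so the gap is nonpositive by (6). Otherwise $|\gamma_k|_k=\langle\gamma_k,d_k\rangle=1$, and (12) gives $\rho\tau_k\gamma_k-Jw^k\in\partial\varphi(\tilde w^k)$. By (6) and skew-symmetry,

$$\mathcal G(\tilde w^k,w)\le\tau_k\langle\rho\gamma_k-Jd_k,\tilde w^k-w\rangle=2\tau_k\sqrt{\varepsilon\rho}\,\langle g_k,w^k-w\rangle-\rho\tau_k^2 .$$

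Since $\varepsilon+\rho\tau_k^2\ge2\tau_k\sqrt{\varepsilon\rho}$, it follows that

$$\mathcal G(\tilde w^k,w)-\varepsilon\le2\tau_k\sqrt{\varepsilon\rho}\,\big(\langle g_k,w^k-w\rangle-1\big).$$

Average these inequalities with the stated weights. Convexity and (14) give the first claim.

If the test fails, the minimax theorem gives $z\in\mathcal Z$ with $\langle g_i,w^i-w(z)\rangle>1$ for all $i\le k$. The pair $(z,I)$ then satisfies all cuts. Since $K_{k+1}(z)\succeq I$, we have $F_{k+1}(z,I)\le TH$. Finally, $F_{k+1}(z,C)\ge-\log\det K_{k+1}(z)$ for every pair $(z,C)$, so the infimum is finite. ■

The next lemma explains the choice (8). It bounds the $\gamma_k$ in all $\kappa$-bounded metrics at once, and it places all the $d_k$ in a single ellipsoid.

**Lemma 3.2.** *Suppose that $\gamma_k,d_k$ are defined for all $k<N$.*

*(i) Every $\kappa$-bounded $U$ satisfies $\sum_{k<N}U[\gamma_k]\le\kappa NH$.*

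*(ii) There is a $2\ell^2$-bounded $V$ such that $\langle d_k,a\rangle^2\le V[a]$ for all $k$ and $a$.*

*(iii) Every $\kappa$-bounded $U$ satisfies*

$$\log\det\Big(I+\frac1T\big(\langle g_i,Ug_j\rangle\big)_{i,j<N}\Big)\le N\sqrt{\frac{\rho\kappa H}{\varepsilon T}}. \tag{15}$$

*Proof.* (i) On a matrix block, $|\gamma_k|_k\le1$ gives $\operatorname{tr}(W_k\gamma_k^2)\le1$ and $\gamma_k^2\preceq NI$. The Golden-Thompson inequality $\operatorname{tr}e^{X+Y}\le\operatorname{tr}(e^Xe^Y)$, together with $e^t\le1+2t$ on $[0,1]$, yields

$$\operatorname{tr}W_{k+1}\le\operatorname{tr}\big(W_ke^{\gamma_k^2/N}\big)\le\operatorname{tr}W_k+2/N.$$

Hence $\operatorname{tr}W_N\le3$ and $\sum_k\gamma_k^2\preceq N\log(3\nu)I$. The block thus contributes at most $\kappa N\log(3\nu)$ to the sum. A Euclidean block contributes at most $N$. This proves (i).

(ii) Work again on a matrix block. For $k<l$ we have $\log W_k\preceq\log W_l$, so Lemma 2.2 gives

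$$\|W_l^{1/2}-W_k^{1/2}\|_2^2\le S(W_k,W_l)\le\operatorname{tr}W_l-\operatorname{tr}W_k .$$

By Lemma 2.3, some $Y$ in the block dominates all $W_k$ and has $\operatorname{tr}Y\le2\ell^2-\ell$.

By conjugacy, $d_k$ is a subgradient of $\frac12|\cdot|_k^2$ at $\gamma_k$. Therefore

$$d_k=\tfrac12(W_k\gamma_k+\gamma_kW_k)+e_k,\qquad\|e_k\|_1=\|\gamma_k\|_\infty/N .$$

Let $P_k=(e_k^2)^{1/2}/\|e_k\|_1$, with $P_k=0$ if $e_k=0$. The Cauchy-Schwarz inequality, applied to $e_k$ in its eigenbasis, gives

$$\begin{aligned}|\langle d_k,a\rangle|&\le\sqrt{\operatorname{tr}(W_k\gamma_k^2)\operatorname{tr}(W_ka^2)}+\frac{\|\gamma_k\|_\infty}N\sqrt{\operatorname{tr}(P_ka^2)}\\&\le|\gamma_k|_k\sqrt{\operatorname{tr}\big((W_k+P_k/N)a^2\big)} .\end{aligned}$$

On this block take $V=U_{Y'}$ with $Y'=Y+\frac1N\sum_kP_k$, whose trace is at most $2\ell^2$. On a Euclidean block $d_k=\gamma_k$, and we take $V=I$. The squares of the blockwise norms $|\gamma_k|_k$ sum to one, so another application of Cauchy-Schwarz proves (ii).

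(iii) Let $B$ have the columns $U^{1/2}g_k$. Since $\log(1+\sigma^2)\le\sigma$ for $\sigma\ge0$, the left-hand side of (15) is at most $\|B\|_1/\sqrt T$.

By (i), the matrix with the $N$ columns $U^{1/2}\gamma_k$ has trace norm at most $N\sqrt{\kappa H}$. By (ii), $d_k=V^{1/2}y_k$ with $\|y_k\|_2\le1$. By Lemma 2.1, the matrix with columns $U^{1/2}Jd_k$ therefore has trace norm at most

$$\|U^{1/2}JV^{1/2}\|_2\,\|(y_0,\dots,y_{N-1})\|_2\le2\ell\sqrt{\kappa N}=\rho N\sqrt{\kappa H}.$$

Substituting both bounds into (13) gives $\|B\|_1\le N\sqrt{\rho\kappa H/\varepsilon}$. ■

We turn to the correction. By the Schur complement formula,

$$s_k(z):=\log\frac{\det K_{k+1}(z)}{\det K_k(z)}=\log\min_{\alpha\in\mathbb R^{k+1},\ \alpha_k=1}\Big\{\|\alpha\|_2^2+\frac1TU(z)\Big[\sum_{i\le k}\alpha_ig_i\Big]\Big\}. \tag{16}$$

In particular, $s_k(z)$ is nonnegative and monotone in $U(z)$.

**Lemma 3.3.** *Let $k<l$, let $C\succ0$ have order $l$, and let $C'$ be its leading block of order $k$. Then*

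$$F_k(z,C')\le F_l(z,C)+\sum_{i=k}^{l-1}s_i(z).$$

*Given $z$ and $C'\succ0$, equality holds for some $C$ with leading block $C'$.*

*Proof.* A congruence by a block lower triangular matrix with identity diagonal blocks turns $K_l(z)$ into $\operatorname{diag}(K_k(z),K'')$. Apply the same congruence to $C$, and call its new trailing block $C''$. This preserves $C'$, the determinants and the trace in (11).

By Fischer's inequality, $\det C\le\det C'\det C''$. Hence the right-hand side exceeds the left-hand side by at least

$$\operatorname{tr}(K''^{-1}C'')-\log\det(K''^{-1}C'')-(l-k)\ge0 .$$

Equality holds when the transformed $C$ is $\operatorname{diag}(C',K'')$. ■

The following lemma adapts the volume argument for inscribed ellipsoids [20] to the potential (11).

**Lemma 3.4.** *Let $z,z'\in\mathcal Z$ have midpoint $\bar z$, and let $C,C'\succ0$ have order $l$. Put $\bar F=\frac12F_l(z,C)+\frac12F_l(z',C')$. In each statement below, $(\bar z,\bar C)$ satisfies every cut that both $(z,C)$ and $(z',C')$ satisfy.*

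*(i) There is $\bar C\succ0$ with $F_l(\bar z,\bar C)\le\bar F-T\delta(z,z')$.*

*(ii) If $|\langle g_i,w(z')-w(z)\rangle|\ge\sqrt{C'_{ii}}$ for some $i<l$, there is $\bar C\succ0$ with $F_l(\bar z,\bar C)\le\bar F-\log\frac98$.*

*Proof.* Write $C=EE^\top$ and $C'=E\Lambda^2E^\top$, where $\Lambda=\operatorname{diag}(t_j)\succ0$. Define

$$C^a=E\Big(\frac{I+\Lambda}2\Big)^2E^\top,\qquad C^g=E\Lambda E^\top\preceq C^a .$$

The triangle inequality gives $(C^a_{jj})^{1/2}\le\frac12(C_{jj}^{1/2}+C_{jj}'^{1/2})$. Hence $(\bar z,C^a)$ satisfies the common cuts. The function $\operatorname{tr}(E^\top K^{-1}E)$ is jointly convex in $(K,E)$, and $K_l$ is affine. Consequently,

$$F_l(\bar z,C^a)\le\bar F-T\delta(z,z')-\sum_j\log\frac{(1+t_j)^2}{4t_j}. \tag{17}$$

This proves (i).

For (ii), let $r=(C'_{ii}/C_{ii})^{1/2}$. If $r\le\frac12$, then some $t_j\le\frac12$, and (17) gives the claim.

Suppose that $r>\frac12$. Put $v_j=\frac12\langle g_j,w(z')-w(z)\rangle$ and $\bar C=C^g+vv^\top$. For a common cut $j$, let $\sigma$ and $\sigma'$ be the left-hand sides of (10) at $z$ and $z'$. Then

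$$\bar C_{jj}\le\sqrt{C_{jj}C'_{jj}}+v_j^2\le\sigma\sigma'+\tfrac14(\sigma-\sigma')^2=\tfrac14(\sigma+\sigma')^2 .$$

Thus $(\bar z,\bar C)$ satisfies that cut.

By (7) and (9), $(\alpha^\top v)^2\le T\delta(z,z')\,\alpha^\top K_l(\bar z)\alpha$ for every $\alpha$. Equivalently, $v^\top K_l(\bar z)^{-1}v\le T\delta(z,z')$. So the increase of the trace term caused by $vv^\top$ is paid for by the decrease of $Th$. Since $C^g\preceq C^a$ and $\det C^g=\sqrt{\det C\det C'}$, we obtain

$$F_l(\bar z,\bar C)\le\bar F-\log\big(1+v^\top(C^g)^{-1}v\big).$$

Finally, $v^\top(C^g)^{-1}v\ge v_i^2/C^g_{ii}\ge C'_{ii}/(4\sqrt{C_{ii}C'_{ii}})=r/4>1/8$. ■

**Theorem 3.1.** *Let $\theta$ and $\psi$ be closed, proper and convex, let the primal space be (E), (V) or (S), and let $\|a_j\|_*\le L$ for all $j$. For every $N\ge1$, EPC applied to the rescaled problem returns a point within $N$ iterations. In the original scale, this point satisfies*

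$$\operatorname{Gap}(\bar x,\bar\lambda)\le2^{14}H^{5/2}\ell^3\,\frac{LR_xR_\lambda}{N^{3/2}} .$$

*Proof.* By Lemma 3.1, it suffices to prove that a point is returned. Suppose otherwise. Then $z^0,\dots,z^N$ are defined and $F_N^*\le TH=N/10$.

*Step 1: a common metric.* In each matrix block, choose an element $Y$ of minimal trace such that $Y\succeq Z_+^k+Z_-^k$ for all $k\le N$. Let $\kappa\ge1$ be the largest of these traces. The matrices $Y$ define a $\kappa$-bounded operator $\bar U$ with $\bar U\succeq U(z)$ on the convex hull of the $z^k$.

Let $\bar s_k$ be given by (16) with $\bar U$ in place of $U(z)$. Then $0\le s_k(z)\le\bar s_k$ on this convex hull. Put

$$D=\sum_{k<N}\bar s_k,\qquad\Psi_k=F_k^*+2\sum_{i<k}\bar s_i .$$

The number $D$ is the left-hand side of (15) for $U=\bar U$.

*Step 2: progress per iteration.* By Lemma 3.3, $C^k$ extends to a matrix $\hat C$ of order $k+1$ with $F_{k+1}(z^k,\hat C)\le F_k^*+\frac1{60}$. Apply Lemma 3.4(ii) to $(z^k,\hat C)$ and $(z^{k+1},C^{k+1})$. Its hypothesis holds for $i=k$, because the second pair satisfies cut $k$ and $w(z^k)=w^k$.

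The resulting pair satisfies the cuts $0,\dots,k-1$. Restricting it to order $k$ by Lemma 3.3 gives

$$F_k^*\le\tfrac12(F_k^*+F_{k+1}^*)+\tfrac1{60}-\log\tfrac98+\bar s_k .$$

Therefore

$$\Psi_{k+1}-\Psi_k\ge2\log\tfrac98-\tfrac1{30}>\tfrac15 . \tag{18}$$

Summation gives $N/5\le\Psi_N\le N/10+2D$. Hence

$$D\ge N/20\qquad\text{and}\qquad\Psi_N\le4D. \tag{19}$$

*Step 3: a bound on $\kappa$.* Let $k<l$. Restrict $(z^l,C^l)$ to order $k$, and apply Lemma 3.4(i) to this pair and $(z^k,C^k)$. With Lemma 3.3, this yields

$$F_k^*\le\tfrac12\Big(F_k^*+F_l^*+\sum_{i=k}^{l-1}\bar s_i\Big)+\tfrac1{60}-T\delta(z^k,z^l).$$

By (18),

$$2T\delta(z^k,z^l)\le\Psi_l-\Psi_k+\tfrac1{30}\le2(\Psi_l-\Psi_k).$$

In view of Lemma 2.4, Lemma 2.3 applies in each matrix block to $Z^k=\operatorname{diag}(Z_+^k,Z_-^k)$ with $c_k=\Psi_k/T$. It gives a dominating matrix $\operatorname{diag}(Y_+,Y_-)$, and $Y_++Y_-$ is a candidate in Step 1. By minimality, (19) and $4D/T\ge1$,

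$$\kappa\le\ell+\ell(\ell-1)\Psi_N/T\le4\ell^2D/T. \tag{20}$$

*Step 4: conclusion.* Square (15), insert (20) and divide by $D$. This gives

$$D\le\frac{4\ell^2N^2\rho H}{\varepsilon T^2}=\frac{800\,\ell^3H^{5/2}}{\varepsilon\sqrt N}=\frac{800}{2^{14}}N<\frac N{20},$$

which contradicts (19). ■

**Remark 3.1.**

(i) The prediction (12) splits into an $x$-subproblem and a $\lambda$-subproblem. For problem (1), the second is explicit. If $r=Ax^k-b$ and $j$ maximizes $|r_j|$, one may take
$$\tilde\lambda^k=\lambda^k-\rho^{-1}\big(W_kr+r_j\mathbf e_j/N\big),$$
where $\mathbf e_j$ is the $j$th coordinate vector. With Euclidean norms on both blocks, (12) would be the prediction in (4) with $\alpha=-1$ and $\beta=1/\rho$.

(ii) The matrix $A$ is used only to form $Jw^k$ and $Jd_k$. The stopping test and the correction do not access $A$, $\theta$ or $\psi$.

(iii) The stopping test is a convex program in $\xi$. With $C=E^2$ and $E\succ0$, the correction is a convex program in $(z,E)$, and it needs only a fixed absolute accuracy. It is nevertheless much more expensive than the correction in (4), and it stores all the vectors $g_i$.

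## 4. Applications

### 4.1. Application to equality and inequality constraints

**Proposition 4.1.** *Suppose that (1) has a saddle point with $\|x^*\|\le R_x$ and $2\|\lambda^*\|_1\le R_\lambda$. Then the output of EPC satisfies $\bar x\in\mathcal X$ and*

$$|\theta(\bar x)-\theta(x^*)|\le\varepsilon_NLR_xR_\lambda,\qquad\|A\bar x-b\|_\infty\le2\varepsilon_NLR_x .$$

*For the constraints $Ax\ge b$, the same holds with the violation $\|(b-A\bar x)_+\|_\infty$.*

*Proof.* Let $v$ denote the violation. Taking $x=x^*$ in (3) and maximizing over $\lambda$ gives

$$\theta(\bar x)-\theta(x^*)+R_\lambda v\le\varepsilon_NLR_xR_\lambda. \tag{21}$$

The saddle point inequality gives $\theta(\bar x)-\theta(x^*)\ge-\frac12R_\lambda v$. The two inequalities imply both bounds. ■

### 4.2. Application to strongly convex objectives

Bai and Rao [2] ask whether their framework can accommodate accelerated primal-dual methods. In the present error measure, restarting EPC improves on the accelerated order $1/N^2$.

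**Proposition 4.2.** *In the equality case of Proposition 4.1, let $\theta$ be $\mu$-strongly convex with respect to $\|\cdot\|$. Put*

$$R_\infty=2\varepsilon_NLR_\lambda/\mu,\qquad p=\big\lceil\log_2\log_2\max\{2,R_x/R_\infty\}\big\rceil .$$

*Then at most $(p+1)N$ iterations of restarted EPC give $\bar x\in\mathcal X$ with*

$$\max\Big\{|\theta(\bar x)-\theta(x^*)|,\ \tfrac12R_\lambda\|A\bar x-b\|_\infty\Big\}\le\frac{4\varepsilon_N^2L^2R_\lambda^2}{\mu}=\tilde O\Big(\frac{L^2R_\lambda^2}{\mu N^3}\Big).$$

*Proof.* Suppose that run $i$ uses a primal radius $R_i$, with the origin translated to a point within distance $R_i$ of $x^*$. Start with $R_0=R_x$. Since $A^*\lambda^*\in\partial\theta(x^*)$, inequality (21) gives

$$\tfrac\mu2\|\bar x-x^*\|^2\le\theta(\bar x)-\theta(x^*)-\langle\lambda^*,A\bar x-b\rangle\le\varepsilon_NLR_iR_\lambda .$$

We may therefore restart from $\bar x$ with $R_{i+1}=\sqrt{R_iR_\infty}$. Each restart halves $\log(R_i/R_\infty)$, so $R_p\le2R_\infty$. Apply Proposition 4.1 to run $p$. ■

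### 4.3. Application to matrix games and semidefinite programs

Let $\mathcal X$ be the unit ball in case (E), the probability simplex in case (V), or the spectraplex $\{x\succeq0\mid\operatorname{tr}x=1\}$ in case (S). Let $\Delta_m$ be the probability simplex in $\mathbb R^m$.

**Proposition 4.3.** *For $0<\epsilon\le L$, EPC finds a pair with duality gap at most $\epsilon$ for*

$$\min_{x\in\mathcal X}\max_{\lambda\in\Delta_m}\langle\lambda,b-Ax\rangle$$

*with $O\big((L/\epsilon)^{2/3}H^{5/3}\log^2(HL/\epsilon)\big)$ evaluations of $A$ and $A^*$.*

*Proof.* Let $\theta$ be the indicator of $\mathcal X$, and let $\psi$ be $-\langle b,\cdot\rangle$ restricted to $\Delta_m$. With $R_x=R_\lambda=1$, the quantity (3) is the duality gap. Choose the smallest $N$ with $\varepsilon_NL\le\epsilon$, and use Remark 3.1(ii). ■

Cases (E) and (V) recover the exponent of [9]. Case (S) solves the semidefinite feasibility problem $\langle a_j,x\rangle\ge b_j$, $x\succeq0$, $\operatorname{tr}x=1$ to accuracy $\epsilon$. To our knowledge, the best earlier deterministic bound on operator evaluations for this problem, with polylogarithmic dependence on the dimensions, is $\tilde O(L/\epsilon)$ [12, 16]. Diagonal matrices $a_j$ reduce (S) to (V). Hence the deterministic $\tilde\Omega(\epsilon^{-2/3})$ lower bound for simplex-simplex games in [10] (see also [9]) shows that the exponent is optimal here too.

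## 5. Lower bounds

A lower bound on products does not limit the number of proximal steps once $A$ is known. We prove such a limit in case (E), using a resisting oracle in the sense of [14].

**Theorem 5.1.** *Let $A$ have $m\ge N\ge1$ orthonormal rows, let $n\ge m+2N+2$, and let $b=0$. Consider a deterministic method that knows $A$, accesses $\theta$ through $N$ Euclidean proximal evaluations with arbitrary points and step sizes, and returns $\hat x$.*

*(i) For every $R>0$, there is a polytope $\mathcal X$ in the ball of radius $R$, meeting $\ker A$, with the following property. For $\theta=0$ on $\mathcal X$, either $\hat x\notin\mathcal X$ or*
$$\|A\hat x\|_\infty\ge\frac{R}{\sqrt{10}\,N^{3/2}} .$$

*(ii) For all $\mu,R_\lambda>0$, there is a problem (1) with a $\mu$-strongly convex objective and a saddle point satisfying $2\|\lambda^*\|_1\le R_\lambda$, on which either $\hat x\notin\mathcal X$ or*
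$$R_\lambda\|A\hat x\|_\infty\ge\frac{R_\lambda^2}{20\mu N^3}.$$

*Proof.* (i) The oracle is the projection onto $\mathcal X$. Put $c=R/\sqrt{4N+1}$.

Given the query $q_t$, choose a unit vector $e_t\in\ker A$ orthogonal to $e_1,\dots,e_{t-1}$ and $q_1,\dots,q_t$. Set

$$v_t=c\,(2e_1+\dots+2e_{t-1}+e_t).$$

Let $\mathcal S_t$ consist of the vectors $\pm ca_j/\sqrt2$ whose index $j$ has not yet been used. Choose $u_t\in\mathcal S_t$ to minimize the distance from $q_t$ to $\operatorname{conv}\{x_1,\dots,x_{t-1},v_t+u_t\}$, and put $x_t=v_t+u_t$. Answer with the projection $y_t=\sum_{i\le t}\pi_ix_i$ of $q_t$ onto this hull.

After $N$ queries, define $e_{N+1}$ and $v_{N+1}$ in the same way with $q_{N+1}=\hat x$. Put $u_{N+1}=0$, $x_{N+1}=v_{N+1}$ and $\mathcal X=\operatorname{conv}\{x_1,\dots,x_{N+1}\}$. All vertices have norm at most $R$, and $Ax_{N+1}=0$.

We check that $y_t$ is the projection of $q_t$ onto the final set $\mathcal X$. Let $s=q_t-y_t$. We claim that

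$$\langle s,v_t+u-y_t\rangle\le\pi_tc^2\qquad\text{for all }u\in\mathcal S_t. \tag{22}$$

If $\pi_t=0$, then $y_t$ lies in every candidate hull. By minimality it is the projection onto each of them, and (22) follows. If $\pi_t>0$, then $\langle s,x_t-y_t\rangle=0$, and minimality gives $\|s-\pi_t(u-u_t)\|_2\ge\|s\|_2$. Hence $\langle s,u-u_t\rangle\le\frac12\pi_t\|u-u_t\|_2^2\le\pi_tc^2$, which proves (22).

For $r>t$ we have $u_r\in\operatorname{conv}\mathcal S_t$. The vertex $x_r$ equals $v_t+u_r+ce_t$ plus a combination of $e_{t+1},\dots,e_r$. These last vectors are orthogonal to $s$, while $\langle s,e_t\rangle=-\pi_tc$. So (22) gives $\langle s,x_r-y_t\rangle\le0$. For $r\le t$ the same inequality holds by construction. All answers are therefore consistent with $\mathcal X$.

If $\hat x\in\mathcal X$, its weight on $x_{N+1}$ vanishes, because $\hat x\perp e_{N+1}$. Some other vertex then has weight at least $1/N$. The vectors $Au_t$ have disjoint supports, so $\|A\hat x\|_\infty\ge c/(\sqrt2N)\ge R/(\sqrt{10}N^{3/2})$.

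(ii) Take $\theta(x)=\frac\mu2\|x\|_2^2$ on $\mathcal X$. A proximal evaluation is again one projection onto $\mathcal X$, so the construction applies. Put

$$x^*=x_{N+1},\qquad\lambda^*=-\frac{2\mu R^2}{c^2}\sum_{t\le N}Au_t .$$

For $t\le N$ we have $\langle\lambda^*,Ax_t\rangle=-\mu R^2$ and $\langle x^*,x_t-x^*\rangle\ge-R^2$. Thus $\langle\mu x^*-A^*\lambda^*,x_t-x^*\rangle\ge0$, and $(x^*,\lambda^*)$ is a saddle point. Moreover, $\|\lambda^*\|_1\le\sqrt{10}\,\mu RN^{3/2}$. Choose $R=R_\lambda/(2\sqrt{10}\,\mu N^{3/2})$ and apply (i). ■

Finally, some dependence of the coefficients on the observed predictions is necessary. The proof follows the polynomial method of [11].

**Proposition 5.1.** *Let $A=(1,0)$ and $\theta=0$ on $\mathcal X$. Consider a method making $N$ projections, whose queries and output are linear combinations of $b$ and the previous answers, with coefficient matrices independent of $(\mathcal X,b)$. Suppose that its output $\hat x$ always lies in $\mathcal X$. Then $|A\hat x-b|\ge1/(2N+1)$ on some problem with a saddle point satisfying $\|x^*\|_2=1$ and $\lambda^*=0$.*

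*Proof.* Let $\mathcal X$ be the line spanned by $x^*=(\sin\omega,\cos\omega)$, and let $b=\sin\omega$. The entries of the projector are trigonometric polynomials of degree two. Hence $\hat x=y(\omega)\sin\omega$, where $y$ has degree at most $2N$.

Since $\hat x\in\mathcal X$, continuity gives $y_1(\omega)\cos\omega=y_2(\omega)\sin\omega$ for all $\omega$, and so $y_1(0)=0$. The residual $r(\omega)=(1-y_1(\omega))\sin\omega$ has degree at most $2N+1$, and $r'(0)=1$. Bernstein's inequality $\max|r'|\le(2N+1)\max|r|$ completes the proof. ■

This covers the averaged predictors of (4), started at zero, for all prescribed $\alpha,\beta,\rho,\eta$ and $M$, even if they vary with $k$.

## 6. Concluding remarks

When linear constraints are measured in the maximum norm, long predictions combined with an ellipsoidal correction converge at the rate $\tilde O(N^{-3/2})$ for every closed proper convex objective. For Euclidean proximal steps this exponent is optimal among deterministic methods in large dimension, while linear corrections with prescribed coefficients remain at order $1/N$.

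These are statements about oracle complexity. The constant and the logarithmic factors in (5) have not been optimized, the radii are inputs, and no gain in running time is claimed.Two questions remain open. One is whether a correction with limited memory can achieve the same exponent. The other is whether Theorem 5.1 extends to randomized methods.
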